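# A Short Analysis of Matrix Factorization under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shin, Kim, Shin and Xiao factorize a rating matrix by gradient descent on one-bit reports. For $n$ users, $m$ items, $d$ factors and $k$ iterations, they state that the algorithm is $\epsilon$-differentially private and that, with probability $1-\beta$, its entrywise error is $O\big(k\sqrt{md\log(md/\beta)}/(\epsilon\sqrt n)\big)$. We derive privacy and a bound on the accumulated noise from one formula for the law of a report. Each proof takes a few lines and quotes no concentration or composition theorem. This recovers what the original argument for the algorithm establishes, without its premise that the iterations are independent. That premise is false in general, and we replace it with a deterministic lemma. The stated rate then holds against the non-private run with the same clipping, provided that $\epsilon\le k$, $n\ge md\log(2md/\beta)$, the learning rates are square-summable, and the regularizers are small and positive. The constant depends on the learning rates, the regularizers, and norm bounds on the ratings and initial profiles. Counterexamples show that the unqualified statement is false.

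**Index Terms**—Local differential privacy, Matrix factorization, Randomized response, Gradient descent.

## 1 Introduction

A recommender learns from ratings that its users may not wish to disclose. Under local differential privacy (LDP), every message is randomized before it leaves a device. Shin et al. [11] brought matrix factorization into this model by combining gradient descent with the one-bit randomizer of Nguyen et al. [10]. They state two theorems about the resulting algorithm. The first is $\epsilon$-differential privacy. The second, which we regard as their main theorem, compares the private item profiles $V^*$ with the non-private profiles $V$: with probability at least $1-\beta$,

$$\|V^*-V\|_{\max}=O\left(\frac{\sqrt{md\log(md/\beta)}}{(\epsilon/k)\sqrt n}\right).\tag{1}$$

Their privacy proof passes from one report to the sum of the reports, and then to the sequence of sums. Their accuracy proof estimates the range and variance of each noisy gradient and applies Bernstein's inequality across iterations. It treats the noisy gradients as independent, unbiased estimates of the non-private ones. However, the noise of one iteration changes the point at which the next gradient is evaluated, so neither property holds in general.

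We work with individual reports instead of their sums. This gives three contributions.

- **We simplify both arguments.** The law of a report is within factors $1\pm\theta$ of uniform, which gives privacy (Theorem 1). Its second moments do not depend on the data, which gives the noise bound (Theorem 2). Neither independence across iterations nor Bernstein's inequality is used, and the constants are explicit.
- **We supply the missing step.** A deterministic lemma controls the effect of noise on later gradients. It yields (1) for $\epsilon\le k$ and $n\ge md\log(2md/\beta)$, when both runs clip their gradients (Theorem 3). For fixed square-summable learning rates, fixed small positive regularizers and fixed norm bounds on the inputs, the constant is independent of $n,m,d,k,\epsilon,\beta$.
- **We show that qualifications are unavoidable.** We do not prove (1) exactly as printed, because it is false in that form. Section 5 shows that it needs restrictions on $\epsilon$, $n$ and clipping, and that its constant cannot be uniform in both $k$ and the regularizers.

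The simplification concerns the part of the analysis that [11] carries out. The deterministic lemma is additional work with no counterpart there.

Sections 2 and 3 fix the notation and describe the algorithm. Section 4 contains the proofs and Section 5 the counterexamples. Section 6 credits earlier work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Matrix Factorization

Set $y_{ij}=1$ if user $i$ has given item $j$ a rating $r_{ij}$, and $y_{ij}=r_{ij}=0$ otherwise. The profiles $u_i,v_j\in\mathbb R^d$ are the rows of $U$ and $V$. We write $\|\cdot\|$ for the largest absolute entry of a vector or matrix, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

The clipped gradient of user $i$ is the $m\times d$ matrix

$$(x_i)_{j,l}=\operatorname{clip}\big(-2y_{ij}u_{il}(r_{ij}-u_i^Tv_j)\big),\tag{2}$$

where clip is the projection onto $[-1,1]$. Let $g^t$ be the average of these $n$ matrices at $(U^{t-1},V^{t-1})$. The *non-private run* is

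$$V^t=(1-2\lambda_v\gamma_t)V^{t-1}-\gamma_tg^t,\tag{3}$$

$$u_i^t=(1-2\lambda_u\gamma_t)u_i^{t-1}+\frac{2\gamma_t}{n}\sum_{j=1}^m y_{ij}\big(r_{ij}-v_j^Tu_i^{t-1}\big)v_j,\tag{4}$$

for $t=1,\dots,k$, with output $V=V^k$. The factor $1/n$ is the normalization prescribed in [11, Section 3]. In (4), $v_j$ may be taken from either $V^{t-1}$ or $V^t$; our proofs cover both choices. If the gradient entries of this run lie in $[-1,1]$, it is ordinary gradient descent.

The initial profiles are fixed independently of the data. The learning rates are positive and decreasing, and $\lambda_u,\lambda_v\ge0$. For the accuracy results we assume

$$\Gamma^2:=\sum_{t\ge1}\gamma_t^2<\infty,\qquad 2\gamma_1\max(\lambda_u,\lambda_v)\le1.\tag{5}$$

The first condition is the hypothesis of [11, Theorem 2]. The second says that the regularizers are small. The proof in [11] assumes this of $\lambda_v$, and its experiments use $\lambda_u=\lambda_v=10^{-8}$. Under (5), the products

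$$b_{s,t}=\prod_{s<r\le t}(1-2\lambda_u\gamma_r),\qquad c_{s,t}=\prod_{s<r\le t}(1-2\lambda_v\gamma_r)$$

lie in $[0,1]$ and are nondecreasing in $s$.

**TABLE 1: Notations** ($\epsilon>0$, $0<\beta<1$)

| Notation | Meaning |
|---|---|
| $N$ | $md$ |
| $\mathcal Z$ | the $2N$ matrices of size $m\times d$ with a single nonzero entry, equal to $\pm1$ |
| $\theta$ | $(e^{\epsilon/k}-1)/(e^{\epsilon/k}+1)$ |
| $\alpha$ | $\sqrt{N\log(2N/\beta)/n}$ |
| $\delta$ | $\Gamma(2\alpha+\alpha^2)/\theta$ |

### 2.2 Differential Privacy

***Definition 1*** ([5], [6]). An algorithm is $\epsilon$-differentially private if replacing one user's entire record multiplies the probability of any set of outputs by at most $e^\epsilon$. A protocol satisfies $\epsilon$-LDP if this holds for its *transcript*, the list of all messages sent by the users.

## 3 System Overview

In iteration $t$ of [11, Algorithm 1], user $i$ evaluates (2) at the current private profiles and obtains $x_i^t$. She picks an entry $(j,l)$ uniformly. She attaches the sign $+$ with probability $(1+\theta(x_i^t)_{j,l})/2$, and the sign $-$ otherwise. Her report is thus an element $z_i^t$ of $\mathcal Z$. Ordering the reports by iteration and then by user, we have

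$$\Pr[z_i^t=z\mid\text{earlier reports}]=\frac{1+\theta\langle x_i^t,z\rangle}{2N},\qquad z\in\mathcal Z.\tag{6}$$

This is the only fact about the randomizer that we need.

The server forms the noisy gradient $\nabla^{*,t}=\frac{N}{\theta n}\sum_i z_i^t$. The *private run* $(U^{*,t},V^{*,t})$ starts from $(U^0,V^0)$ and follows (3) and (4) with $\nabla^{*,t}$ in place of $g^t$. Its output is $V^*=V^{*,k}$. We split the noisy gradient as

$$\nabla^{*,t}=g^{*,t}+\xi^t,\qquad g^{*,t}=\frac1n\sum_{i=1}^n x_i^t,$$

and call $\xi^t$ the noise.

## 4 Differentially Private Matrix Factorization

### 4.1 A Simple Proof for Protecting Items and Ratings

***Theorem 1.*** The private run satisfies $\epsilon$-LDP. In particular, $V^*$ is $\epsilon$-differentially private.

*Proof.* Fix a transcript. Its probability is the product of the $nk$ factors (6). The transcript determines every $V^{*,t}$, so $x_i^t$ depends on the data only through the record of user $i$. Replacing one record therefore changes at most $k$ factors, each by a ratio of at most $(1+\theta)/(1-\theta)=e^{\epsilon/k}$. Now sum over any set of transcripts. $\square$

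The proof does not use the form of the gradient. With $N=qd$, it also covers Algorithm 2 of [11], which multiplies each gradient by a public $q\times m$ matrix before clipping.

### 4.2 Attempt 1: Accuracy without Feedback

Each entry is selected with probability $1/N$ whatever has happened before. We can therefore treat all $nk$ reports in one pass.

***Theorem 2.*** Let $w_1,\dots,w_k$ be real numbers with $\sum_t w_t^2\le\Gamma^2$. With probability at least $1-\beta$,

$$\Big\|\sum_{s\le t}w_s\xi^s\Big\|\le\delta\qquad\text{for all }t\le k.$$

*Proof.* By scaling, let $\Gamma=1$. Fix $a\in\mathcal Z$, and put $h=\alpha/(1+\alpha)$ and $X=\theta\sum_t w_t\langle a,\xi^t\rangle$. By (6), given the earlier reports, $Y=hw_t\langle a,z_i^t\rangle$ has mean $\mu=hw_t\theta\langle a,x_i^t\rangle/N$ and second moment $h^2w_t^2/N$. Since $|Y|\le1$, we have $e^Y\le1+Y+Y^2$, so

$$\mathbb E[e^{Y-\mu}\mid\text{earlier reports}]\le e^{-\mu}\big(1+\mu+h^2w_t^2/N\big)\le e^{h^2w_t^2/N}.$$

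The $nk$ differences $Y-\mu$ add up to $nhX/N$. Successive conditioning gives $\mathbb E\,e^{nhX/N}\le e^{nh^2/N}$. As $h\le\alpha$ and $h(\alpha+\alpha^2)=\alpha^2$, Markov's inequality yields

$$\Pr[X>2\alpha+\alpha^2]\le e^{-nh(2\alpha+\alpha^2-h)/N}\le e^{-n\alpha^2/N}=\frac{\beta}{2N}.$$

The computation remains valid if we set all later weights to zero once a partial sum of $X$ exceeds $2\alpha+\alpha^2$, because this decision uses only earlier reports. Hence $\beta/(2N)$ also bounds the probability that some partial sum does so. Add over the $2N$ choices of $a$. $\square$

Let $\bar V$ be the result of the private item updates with each $\xi^t$ deleted and each $g^{*,t}$ left as it is.

***Corollary 1.*** Under (5), $\|V^*-\bar V\|\le\delta$ with probability at least $1-\beta$. If $\epsilon\le k$ and $n\ge md\log(2md/\beta)$, then

$$\delta\le 9\Gamma\,\frac{\sqrt{md\log(2md/\beta)}}{(\epsilon/k)\sqrt n}.\tag{7}$$

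*Proof.* We have $V^*-\bar V=-\sum_t\gamma_tc_{t,k}\xi^t$, so Theorem 2 applies with $w_t=\gamma_tc_{t,k}$. For (7), use $\alpha\le1$ and $1/\theta=1+2/(e^{\epsilon/k}-1)\le3k/\epsilon$. $\square$

Corollary 1 contains what the accuracy argument of [11] establishes. Indeed, $g^{*,t}$ is the conditional mean of $\nabla^{*,t}$ given the earlier noisy gradients. If the noisy gradients are independent and unbiased for the non-private gradients, then $g^{*,t}=g^t$, and so $\bar V=V$. The factor 2 in the logarithm is immaterial once $md/\beta\ge2$.

### 4.3 Attempt 2: Accuracy with Feedback

We now drop that premise. Two features of (4) keep the runs close. Its data term is of order $N/n$, so the two runs have almost the same user profiles. Its regularizer shrinks those profiles, which limits their cumulative influence on the item profiles.

Let $R$ be a common bound on all $|r_{ij}|$, all $\|u_i^0\|_1$, and $\|V^0\|$. With the convention $1/0=\infty$, put

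$$T=\min\Big\{\sum_{t\le k}\gamma_t,\ \frac1{2\min(\lambda_u,\lambda_v)}\Big\},\qquad B=R+T+2,\qquad K=48B^7e^{2R^2T}.$$

Each of the following sums is at most $\sum_{s\le k}\gamma_s$, and each telescopes after multiplication by $2\lambda_v$ or $2\lambda_u$. Hence, for $t\le k$,

$$\sum_{s\le t}\gamma_sc_{s,t}\le T,\qquad\sum_{s\le t}\gamma_sb_{s,t}\le T,\qquad\sum_{s\le t}\gamma_sb_{0,s-1}\le T.\tag{8}$$

***Lemma 1.*** Assume (5). If $\|\sum_{s\le t}\gamma_s\xi^s\|\le\delta$ for all $t\le k$, then $\|V^*-V\|\le K(\delta+N/n)$.

*Proof.* Put $D_t=\|V^{*,t}-V^t\|$ and $\rho=4B^4N/n$. Since $c_{s,t}\in[0,1]$ is nondecreasing in $s$, summation by parts gives $\|\sum_{s\le t}\gamma_sc_{s,t}\xi^s\|\le2\delta$. Unrolling (3), we get

$$D_t\le2\delta+\sum_{s\le t}\gamma_sc_{s,t}\|g^{*,s}-g^s\|.\tag{9}$$

Clipped gradients have norm at most 1, so $D_k\le2\delta+2T$. This proves the lemma if $\delta\ge1$ or $\rho\ge1$. Assume that $\delta,\rho<1$. The same unrolling then bounds every item matrix of either run by $R+T+2\delta\le B$.

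As long as $\|u_i^{t-1}\|_1\le B$, each residual in (4) is at most $2B^2$ in absolute value. The last term of (4) then has $\ell_1$-norm at most $4B^3\gamma_tN/n$. By (8) and induction, both runs satisfy

$$\|u_i^t-b_{0,t}u_i^0\|_1\le\rho,\qquad\|u_i^t\|_1\le R+1\le B.$$

On the region $\|u\|_1\le B$, $\|v\|\le B$, an entry of (2) is $6B^2$-Lipschitz in $u$ for the $\ell_1$-norm. It is $2\|u\|_1^2$-Lipschitz in $v$ for the maximum norm. Replacing the user profiles of both runs by $b_{0,s-1}u_i^0$ therefore gives

$$\|g^{*,s}-g^s\|\le12B^2\rho+2R^2b_{0,s-1}D_{s-1}.$$

Substituting into (9), we obtain

$$D_t\le E_t:=2\delta+12B^3\rho+2R^2\sum_{s\le t}\gamma_sb_{0,s-1}D_{s-1}.$$

Thus $E_t\le(1+2R^2\gamma_tb_{0,t-1})E_{t-1}$. By (8), $D_k\le e^{2R^2T}(2\delta+12B^3\rho)\le K(\delta+N/n)$. $\square$

***Theorem 3.*** Assume (5), and let $V$ be the output of the non-private run (2)–(4). For all $n,m,d,k,\epsilon$, with probability at least $1-\beta$,

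$$\|V^*-V\|\le K(\Gamma+2)\,\frac{2\alpha+\alpha^2}{\theta}.$$

If $\epsilon\le k$ and $n\ge md\log(2md/\beta)$, the right side is at most

$$9K(\Gamma+2)\,\frac{\sqrt{md\log(2md/\beta)}}{(\epsilon/k)\sqrt n}.$$

*Proof.* Apply Theorem 2 with $w_t=\gamma_t$, and then Lemma 1. Note that $N/n\le2\alpha^2\le2\delta/\Gamma$. The second assertion follows from (7). $\square$

For positive regularizers, $T\le1/(2\min(\lambda_u,\lambda_v))$. So $K$ is bounded in terms of $R,\lambda_u,\lambda_v$ alone, and Theorem 3 gives (1). The constant can be very large, and we make no practical claim for its value.

## 5 Counterexamples

The following examples explain the qualifications in Theorem 3. All have $\gamma_1=1$.

**Effects of the budget and the number of users.** Take $k=1$, $U^0=0$ and $n$ odd. Then $V^*-V=-\frac N{\theta n}\sum_i z_i^1$. The entries of $\sum_i z_i^1$ are integers with an odd sum, so $\|V^*-V\|\ge N/n$ always. This contradicts (1) as $\epsilon\to\infty$. It also contradicts (1) for $\epsilon=1$, fixed $\beta$ and $n=o(N/\log N)$.

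**Effect of clipping.** Take $m=d=k=1$, $V^0=0$ and $u_i^0=r_{i1}=1$. Unclipped gradient descent returns 2, whereas $V^*\to1$ in probability as $n\to\infty$. So (1) can fail if the reference run does not clip.

**Effect of feedback.** We show that the constant cannot depend on $R$ and $\Gamma$ alone, even if the non-private run never clips. Take $m=1$, $d=3$, $\epsilon=1$, $\gamma_t=t^{-2/3}$ and $n=3Ck^2$, where $C\ge81\Gamma^2\log12$ is a fixed integer. Let all ratings be 1, and let $V^0=\mathbf 1=(1,1,1)$. Split the initial user profiles equally among the three permutations of $(3,-1,-1)$. First let $\lambda_u=\lambda_v=0$. All residuals vanish, so $V=\mathbf 1$.

The reports of the first iteration are independent and uniform, and $\theta\sqrt n\to\sqrt{3C}/2$ as $k\to\infty$. By the central limit theorem, $\xi^1$ tends to a nondegenerate Gaussian. Hence there is $p>0$ such that $\|V^{*,1}-14\cdot\mathbf 1\|\le1$ with probability at least $p$ for all large $k$.

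With $w_1=0$, the proof of Theorem 2 applies conditionally on the first iteration. By (7) with $\beta=1/2$, the conditional probability that $\|\sum_{s=2}^t\gamma_s\xi^s\|\le1$ for all $t\le k$ is at least $1/2$.

Suppose that both events occur, and put $a_t=14+\frac13\sum_{s=2}^t\gamma_s$. We claim that, for large $k$ and all $1\le t\le k$,

$$\|V^{*,t}-a_t\mathbf 1\|\le2,\qquad\|u_i^{*,t}-u_i^0\|_1\le1/10.$$

The first bound holds at $t=1$. If both hold up to time $t$, every predicted rating at each time $1\le s\le t$ is at least $a_s-10-(a_s+2)/10\ge2$. Each gradient entry is then clipped to the sign of $u_{il}^0$, so $g^{*,s+1}=-\mathbf 1/3$. This gives the first bound at time $t+1$. The second follows at every step, including $t=1$, because (4) moves a user by $O(a_k^2\sum_{s\le k}\gamma_s/n)=O(1/k)$ in total.

Thus $\|V^*-V\|=\Omega(k^{1/3})$ with probability at least $p/2$. The rate in (1), with $\beta=p/4$, stays bounded. For each $k$ there are finitely many transcripts, and their probabilities and outputs are continuous in $(\lambda_u,\lambda_v)$, as is the non-private run. The failure therefore persists for sufficiently small positive regularizers, chosen depending on $k$.

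**Effect of dimension reduction.** Corollary 2 of [11] asserts that the error of Algorithm 2 there also tends to zero as $n\to\infty$. This fails whenever $q<m$. Take $k=d=1$, $V^0=0$ and $u_i^0=1/2$, and let every user rate only item 1, with rating 1. Then $V$ is the first unit vector. Algorithm 2 returns a vector in the row space of a Gaussian $q\times m$ matrix. The distance from $V$ to that space is almost surely positive, and its law does not depend on $n$.

## 6 Related Work

The algorithm, the rate (1) and the weights $c_{t,k}$ are due to Shin et al. [11]. The randomizer comes from Nguyen et al. [10] and descends from Warner's randomized response [13]. Nguyen et al. bound the error of a single round with Bernstein's inequality, and Wang et al. [12] obtain the same single-round rate for other randomizers. Minto et al. [9] adapt the mechanism to implicit feedback, prove privacy by composition, and evaluate accuracy experimentally. We know of no proof of the multi-iteration bound other than the argument in [11].

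Our tools are classical. Theorem 1 is the transcript argument of Dwork et al. [6] applied to (6). The exponential-moment step in Theorem 2 is the one behind the inequalities of Bernstein and Freedman [7], and it is closest to the presentation of Beygelzimer et al. [2]. It is shorter here because the uncentered second moment is known exactly, so there is no random variance to track.

Controlling a perturbed recursion by partial sums of its noise and a Gronwall argument is standard in stochastic approximation [1], [8]. Lemma 1 adds the observation that the scaling and shrinkage in (4) make this comparison uniform in $k$.

Finally, Chen et al. [4] show that clipping bias can prevent convergence. Bu et al. [3] observe that layerwise clipping can destroy the positivity on which descent relies. Our feedback example uses the same effect for entrywise clipping.

## 7 Conclusion

The single formula (6) gives short, self-contained proofs of privacy and of the noise bound for one-bit matrix factorization. With one deterministic lemma, it also gives the rate of Shin et al. against the clipped non-private run, under (5) and for $\epsilon\le k$ and $n\ge md\log(2md/\beta)$. The constant depends on $R$, $\Gamma$ and $T$. Some dependence on $T$ is necessary, but we have not determined whether it must be exponential.

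## References

[1] M. Benaïm. A dynamical system approach to stochastic approximations. *SIAM Journal on Control and Optimization*, 34(2), 437–472, 1996.

[2] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In *AISTATS*, 2011.

[3] Z. Bu, H. Wang, Z. Dai, and Q. Long. On the convergence and calibration of deep learning with differential privacy. arXiv:2106.07830, 2021.

[4] X. Chen, Z. S. Wu, and M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. arXiv:2006.15429, 2020.

[5] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and statistical minimax rates. In *FOCS*, pages 429–438, 2013.

[6] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, pages 265–284, 2006.

[7] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 100–118, 1975.

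[8] H. J. Kushner and D. S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[9] L. Minto, M. Haller, H. Haddadi, and B. Livshits. Stronger privacy for federated collaborative filtering with implicit feedback. In *RecSys*, 2021.

[10] T. T. Nguyen, X. Xiao, Y. Yang, S. C. Hui, H. Shin, and J. Shin. Collecting and analyzing data from smart device users with local differential privacy. arXiv:1606.05053, 2016.

[11] H. Shin, S. Kim, J. Shin, and X. Xiao. Privacy enhanced matrix factorization for recommendation with local differential privacy. *IEEE Transactions on Knowledge and Data Engineering*, 2018. DOI 10.1109/TKDE.2018.2805356.

[12] N. Wang, X. Xiao, Y. Yang, J. Zhao, S. C. Hui, H. Shin, J. Shin, and G. Yu. Collecting and analyzing multidimensional data with local differential privacy. In *ICDE*, 2019.

[13] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60, 63–69, 1965.
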